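# Lower bounds on adaptivity for learning bosonic Gaussian unitaries with Gaussian operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Fanizza, Iyer, Lee, Mele and Mele learn an $m$-mode bosonic Gaussian unitary, to error $\varepsilon$ in energy-constrained diamond distance, with two adaptive rounds of Gaussian operations. Given enough probe energy, they need only $2m+2$ queries. We study how far this can be improved by protocols that use Gaussian operations. For a squeezing bound $z\ge2$, photon-number parameters at least $m$, and small $\varepsilon$, we prove the following.

1. One round requires $\Omega(z^2m\bar n/\varepsilon^2)$ queries at any probe energy, where $\bar n$ is the photon number in the metric. Bright coherent states attain this bound.
2. With $k\ge2$ rounds, at least $k(2m+1)$ queries, and all other parameters fixed, the optimal probe energy is $\Theta(\varepsilon^{-2/(1-2^{1-k})})$.
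3. If the energy is fixed instead, and the queries in each round are parallel with no quantum memory between rounds, the optimal number of queries is $\Theta(\varepsilon^{-2/(1-2^{-k})})$.
4. Without quantum memory between rounds, arbitrarily high precision requires $2m+2$ queries.

The main tool is a sum rule: in every Gaussian circuit, the Fisher information about a displacement, integrated over the strength of a shear, is at most $2\pi$ per query.

## 1 Introduction

Quantum learning theory asks which resources are needed to characterize an unknown quantum device. For discrete-variable unitaries the optimal query complexity is known [2], and fermionic Gaussian unitaries can be learned at the Heisenberg limit [3]. For bosonic Gaussian states, recent work has identified the cost of using only Gaussian measurements, and of using them without adaptivity [4, 5, 6].

Less is known about bosonic processes. Fanizza et al. [1] gave the first efficient algorithm for learning a Gaussian unitary $G_{\mathbf r,S}=D_{\mathbf r}U_S$. It estimates the symplectic matrix $S$, and then uses the estimate to design squeezed probes for the displacement $\mathbf r$. All its operations are Gaussian, and $2m+2$ queries give any desired precision if the probes are bright enough.

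The authors of [1] show that entangled ancillas and online squeezing can each be avoided. The dependence of the second stage on the first remains. They also ask for matching bounds on the query complexity, and whether its $\varepsilon^{-4}$ scaling can be lowered to $\varepsilon^{-2}$. Both points lead to the following question:

> *How many queries and how much energy do Gaussian operations need to learn a Gaussian unitary, if the apparatus can be reconfigured only a few times?*

### 1.1 Main results

A *$k$-round Gaussian protocol* runs $k$ Gaussian experiments, each chosen using the earlier outcomes. It may use any ancillas, squeezing, entanglement and sequential queries. It is *memoryless* if it carries no quantum state between rounds. It is *parallel* if it is memoryless and the queries of each round are simultaneous. The algorithm of [1] is parallel with $k=2$.

As in [1], $z$ bounds $\|S\|_\infty$, $\bar n$ is the photon number in the metric, and $\bar n_{\rm in}$ is the photon number per probe. Throughout the paper we assume

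$$z\ge2,\qquad \bar n\ge m,\qquad \bar n_{\rm in}\ge m,\qquad \varepsilon\le 1/24, \tag{1.1}$$

and we write

$$\lambda=\frac{\bar n}{\varepsilon^2},\qquad \alpha=2^{1-k},\qquad N_k=\left[z^{2\alpha}\Big(\frac m{\bar n_{\rm in}}\Big)^{1-\alpha}\Big(m\lambda+\frac{m^2\lambda^2}{\bar n_{\rm in}}\Big)\right]^{\frac1{2-\alpha}}.$$

**Theorem 1.1** (Informal, see Theorems 5.1 and 7.1). *Assume (1.1), and require success probability $2/3$.*

- ***Lower bound:*** *every parallel $k$-round Gaussian protocol needs $N=\Omega(N_k)$ queries. For arbitrary $k$-round Gaussian protocols, the same holds with $\bar n_{\rm in}$ replaced by $N\bar n_{\rm in}$.*
- ***Upper bound:*** *if $k=1$ or $\lambda\ge z^2$, some parallel $k$-round Gaussian protocol uses*
$$O\big(k\log(2k)\,(m+m^{\frac{1-\alpha}{2-\alpha}}N_k)\big)$$
*queries.*

*The implied constants are absolute.*

For parallel protocols with $k=1$, the bounds match in every parameter. For fixed $k\ge2$ and $N_k\ge m$, they match up to a factor $O(\sqrt m)$. The dependence on $\varepsilon$ is determined exactly (Corollary 7.1):

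| Rounds | Optimal energy at fixed $N\ge k(2m+1)$, all Gaussian protocols | Optimal $N$ at fixed energy, parallel Gaussian protocols |
|---|---|---|
| $1$ | no energy suffices | $\varepsilon^{-4}$ |
| $2$ | $\varepsilon^{-4}$ | $\varepsilon^{-8/3}$ |
| $3$ | $\varepsilon^{-8/3}$ | $\varepsilon^{-16/7}$ |
| $k$ | $\varepsilon^{-2/(1-2^{1-k})}$ | $\varepsilon^{-2/(1-2^{-k})}$ |

In particular, no sharper analysis can bring the algorithm of [1] to $O(\varepsilon^{-2})$ queries at fixed energy. A parallel Gaussian protocol needs $\log_2\log(1/\varepsilon)-O(1)$ rounds for that.

**Theorem 1.2** (Informal, see Theorem 6.1). *Assume (1.1), and let $\lambda$ exceed a constant depending only on $m$. Every memoryless Gaussian protocol needs at least $2m+2$ queries, whatever its energy and number of rounds.*

Thus three features of the high-energy algorithm of [1] are forced as $\varepsilon\to0$. A memoryless Gaussian protocol cannot use fewer queries. A Gaussian protocol with boundedly many queries cannot use fewer rounds. With two rounds, it cannot use energy of smaller order in $\varepsilon$ (Remark 7.1).

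**Technical contributions and significance.** Both lower bounds come from one sum rule (Theorem 4.1). Squeezing can make a Gaussian experiment arbitrarily sensitive to a displacement, but only for a narrow range of symplectic matrices. The sum rule bounds the area under this sensitivity curve, independently of the energy and the circuit. Our algorithm also removes the factor $z^2$ that the analysis of [1] loses in symplectic regularization.

### 1.2 Technical overview

**The sum rule (Section 4).** Insert gates $e^{i(t\hat q_j^2/2+\beta_j\hat q_j)}$ into a Gaussian circuit. Each output amplitude solves the free Schrödinger equation with time $t$ and position $\beta$, and it is Gaussian in $\beta$. Its quadratic part therefore obeys a Riccati equation, which we integrate.

**Lower bound for $k$ rounds (Section 5).** We use quadratic phase gates followed by a fixed squeezer. If the posterior density of a shear parameter is at most $\tau$, the sum rule limits the average gain from squeezing to $O(\tau)$. A parallel round with energy $\mathcal E$ per mode then raises the density to at most $O(\sqrt{\mathcal E\tau})$ on average. Iterating gives the exponents.

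**Lower bound of $2m+2$ queries (Section 6).** A Gaussian protocol has a classical simulation that evaluates $X\mapsto SX+\mathbf r$ once per query. After $2m$ evaluations, one shear is still unknown. By the sum rule, settings chosen at that point cannot resolve the corresponding displacement.

**The algorithm (Section 7).** If $S$ is known to relative error $w$, probes squeezed to variance $w$ improve the error to $O(\sqrt{w/\bar n_{\rm in}})$, for fixed $m$. We repeat this step in each round.

### 1.3 Related work

**Learning bosonic processes.** We use the problem formulation and the regularization map of [1]. Efficient learning was extended to non-Gaussian families by Zhao and Zhuang [7], who also prove a lower bound for unrestricted bosonic unitaries. A result on non-unitary Gaussian channels is reported in [8]. We know of no earlier lower bound on adaptivity for Gaussian unitaries.

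**Adaptivity for Gaussian states.** The closest results concern states of energy $E$. Bittel et al. [4] undo the squeezing in $O(\log\log E)$ adaptive steps. Chen et al. [5] show that non-adaptive single-copy Gaussian measurements need $\Omega(E/\varepsilon^2)$ copies for one mode. Chen, Gong, Ye and Zhang [6] prove an $\Omega(\log\log E)$ bound for adaptive Gaussian measurements, and lower bounds for a bounded number of rounds.

Our recursion has the same doubly logarithmic character. For states, however, one round already gives the optimal dependence on $\varepsilon$. For unitaries, every round changes the exponent, and the proof must also cover the choice of probes and of the operations between queries.

**Metrology.** That squeezed light requires prior knowledge is well known in phase estimation; see Monras [9] and Ravell Rodríguez and Morelli [10]. Cascades of increasingly squeezed probes were used by Pezzè and Smerzi [11], and two-mode squeezed probes for displacements by D'Ariano et al. [12]. Our algorithm combines these ideas with those of [1, 4].

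**Techniques.** The integral in the sum rule is a form of spectral averaging [13]. For a single gate it is the Gouy phase of a Gaussian beam. Lemma 5.1 is an $L^1$ relative of the van Trees inequality [14]. Phase-space simulation [15] was used for learning lower bounds in [5]. Lemma 2.2 is a variant of the continuity bounds in [16].

### 1.4 Discussion and open problems

The restriction to Gaussian operations is essential. The probes of our algorithm are fixed in advance, so the whole algorithm can be viewed as one round followed by a non-Gaussian measurement. Three questions remain.

- What is the exact dependence on $m$ for $k\ge2$?
- What is the exact query complexity at fixed energy when sequential queries or memory are allowed? Our bound for such protocols is sharp in the energy exponent, but we do not claim that it is sharp in $N$.
- How does photon loss change the exponents?

## 2 Preliminaries

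**Notation.** We write $\|\cdot\|_\infty$ for the operator norm, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the semidefinite order. The letters $c,C$ denote positive absolute constants.

### 2.1 Continuous-variable systems

We order the quadratures as $\hat{\mathbf R}=(\hat x_1,\dots,\hat x_m,\hat p_1,\dots,\hat p_m)$, with symplectic form $\Omega=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. The photon number is $\hat N=(\hat{\mathbf R}^\top\hat{\mathbf R}-m)/2$. The unitary $G=G_{\mathbf r,S}$ satisfies $G^\dagger\hat{\mathbf R}G=S\hat{\mathbf R}+\mathbf r$. Every symplectic $S$ has $\|S^{-1}\|_\infty=\|S\|_\infty$.

**Fact 2.1** (Phase-space simulation, see e.g. [15]). *The outcomes of an adaptive sequence of vacuum preparations, Gaussian unitaries and position measurements have the same joint law as in the following classical process. Each new mode receives coordinates from $\mathcal N(0,I/2)$, the unitary $G_{\mathbf r,S}$ acts as $X\mapsto SX+\mathbf r$, and a measurement reads a position and discards its mode.*

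### 2.2 Matrix analysis and concentration

**Fact 2.2** (Symplectic regularization [1, Section 4.3]). *The matrix $\operatorname{Reg}(A)=A(-\Omega A^\top\Omega A)^{-1/2}$ is symplectic whenever the principal root exists. If $\|A-I\|_\infty<1/6$, the root exists and $\|\operatorname{Reg}(A)-I\|_\infty\le9\|A-I\|_\infty$.*

The matrix under the root is unchanged when $A$ is replaced by $SA$ with $S$ symplectic. Hence

$$\operatorname{Reg}(SA)=S\operatorname{Reg}(A). \tag{2.1}$$

**Fact 2.3** (Gaussian matrices, from [17, Theorem II.13]). *A matrix with at most $2m$ independent $\mathcal N(0,\Sigma)$ columns in $\mathbb R^{2m}$ has operator norm at most $\sqrt{10\|\Sigma\|_\infty(m+\log(1/\delta))}$ with probability at least $1-\delta$.*

### 2.3 Bounds on the energy-constrained diamond distance

Let $\operatorname{dist}(G,G')=\frac12\|\mathcal G-\mathcal G'\|_{\diamond,\bar n}$. Purifying the input gives

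$$\operatorname{dist}(G,G')^2=\sup_{\operatorname{Tr}[\rho\hat N]\le\bar n}\big(1-|\operatorname{Tr}[\rho\, G^\dagger G']|^2\big).$$

**Lemma 2.1** (From distance to parameters). *Suppose $G^\dagger G'=e^{i\varphi(\hat x)}$ up to a phase, where $\varphi(x)=\frac12x^\top Qx+b^\top x$ and $Q$ is symmetric. If $\operatorname{dist}(G,G')\le2\varepsilon$, then $\|Q\|_\infty\le4\pi/\lambda$ and $|b|^2\le8/\lambda$.*

*Proof.* Let $X$ be the position of an admissible input, and put $\Delta(x)=|e^{i\varphi(x)}-\mathbb Ee^{i\varphi(X)}|$. Then $4\varepsilon^2\ge\mathbb E\Delta(X)^2$.

If $Q\ne0$, choose $a$ with $|a|^2=\pi/\|Q\|_\infty$ and $|a^\top Qa|=\pi$. Since $\varphi(x+a)+\varphi(x-a)-2\varphi(x)=\pm\pi$, every $x$ satisfies

$$2=\big|e^{i\varphi(x+a)}e^{i\varphi(x-a)}-e^{2i\varphi(x)}\big|\le\Delta(x+a)+\Delta(x-a)+2\Delta(x).$$

By Cauchy–Schwarz, $\Delta(x+a)^2+\Delta(x-a)^2+2\Delta(x)^2\ge1$. Take as input the vacuum with weight $1-p$ and the coherent states at positions $\pm a$ with weight $p/2$ each, where $p=\min\{1/2,2\bar n/|a|^2\}$. This gives $4\varepsilon^2\ge p/2=\min\{1/4,\bar n\|Q\|_\infty/\pi\}$, which proves the first claim.

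Next take a thermal state with $\bar n$ photons in the mode along $b$. Now $X$ is symmetric, and $\varphi(x)-\varphi(-x)=2b^\top x$, so

$$4\varepsilon^2\ge\tfrac14\mathbb E\big|e^{2ib^\top X}-1\big|^2=\tfrac12\big(1-e^{-(2\bar n+1)|b|^2}\big).$$

Hence $2\bar n|b|^2\le-\log(1-8\varepsilon^2)\le16\varepsilon^2$. ∎

Passive unitaries preserve $\hat N$ and can rotate any displacement into a momentum direction. So the lemma also gives $|\mathbf u|^2\le8/\lambda$ when $G^\dagger G'=D_{\mathbf u}$.

**Lemma 2.2** (From parameters to distance). *If $G^\dagger G'=D_{\mathbf u}U_B$ up to a phase and $\|B-I\|_\infty\le w\le1/2$, then*

$$\operatorname{dist}(G,G')\le5\sqrt{\bar nw}+2\sqrt{\bar n}\,|\mathbf u|.$$

*Proof.* The distance is at most $\operatorname{dist}(U_B,I)+\operatorname{dist}(D_{\mathbf u},I)$. A purified admissible input $\psi$ has $\sum_i\|\hat R_i\psi\|^2\le2\bar n+m\le3\bar n$. By approximation we may assume that its photon number is bounded.

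The principal logarithm of $B$ is $\Omega H$, with $H$ symmetric and $\|H\|_\infty\le2w\le1$. Put $\psi_t=e^{-it\hat{\mathbf R}^\top H\hat{\mathbf R}/2}\psi$, so that $\psi_1=U_B\psi$ up to a phase. For $t\in[0,1]$ we have $\sum_i\|\hat R_i\psi_t\|^2\le3e^2\bar n$, and so

$$\Big|\frac d{dt}\langle\psi|\psi_t\rangle\Big|=\frac12\Big|\sum_{i,j}H_{ij}\langle\hat R_i\psi|\hat R_j\psi_t\rangle\Big|\le3e\,\bar nw .$$

Thus $\operatorname{dist}(U_B,I)^2\le6e\,\bar nw$. Finally, applying $1-|\mathbb Ee^{iY}|^2\le\operatorname{Var}Y$ to the generator of $D_{\mathbf u}$ gives $\operatorname{dist}(D_{\mathbf u},I)^2\le3\bar n|\mathbf u|^2$. ∎

## 3 The tomography problem with bounded adaptivity

A **$k$-round Gaussian protocol** draws a random seed. In each round it appends finitely many vacuum modes to its register and applies a finite sequence of Gaussian unitaries and queries. It then measures the positions of some modes and discards those modes.

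The *history* $h_l$ consists of the seed and the outcomes of the first $l$ rounds. The choices made in round $l$, called its *settings*, are arbitrary measurable functions of $h_{l-1}$. The output is a measurable function of $h_k$.

By dilation, this model includes all Gaussian states, channels and measurements. A displacement proportional to a measured quadrature can be applied coherently, so linear feed-forward costs no extra round.

The protocol is **memoryless** if it measures all modes at the end of each round. It is **parallel** if, in addition, the queries of each round act simultaneously on disjoint sets of modes.

**Problem 1** (Tomography in $k$ rounds). *Design a $k$-round Gaussian protocol with the following properties.*

- ***Given:*** *query access to $G=G_{\mathbf r,S}$, with $\|S\|_\infty\le z$ and $\mathbf r\in\mathbb R^{2m}$ arbitrary;*
- ***Using:*** *at most $N$ queries on every run, whose inputs contain at most $N\bar n_{\rm in}$ photons in total, in expectation, for each such $G$;*
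- ***Outputs:*** *a Gaussian unitary $\tilde G$ with $\Pr[\operatorname{dist}(\tilde G,G)\le\varepsilon]\ge1-\delta$.*

The lower bounds take $\delta=1/3$. The energy constraint above is weaker than the one in [1], which bounds every input separately. Our algorithm satisfies the stronger constraint.

## 4 A sum rule for Gaussian circuits

Consider a fixed circuit of Gaussian unitaries acting on the vacuum, with $n$ marked locations. At location $j$ insert $e^{i\beta_j\hat q_j}$, where $\hat q_j$ is a real linear combination of quadratures. Let $f(y;\beta)$ be the position wavefunction of the output.

Moving the inserted gates to the end produces a displacement linear in $\beta$ and a phase of degree at most two in $\beta$. Therefore $f$ is the exponential of a quadratic polynomial in $(y,\beta)$, and

$$f(y;\beta)=f(y;0)\exp\Big(\big(\tfrac12s+i\xi\big)^\top\beta-\tfrac12\beta^\top\Gamma\beta\Big). \tag{4.1}$$

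Here $s,\xi\in\mathbb R^n$ are affine in $y$, and the complex symmetric matrix $\Gamma$ does not depend on $y$. With $\Phi=\Gamma+\Gamma^\dagger=2\operatorname{Re}\Gamma$,

$$|f(y;\beta)|^2=|f(y;0)|^2\exp\big(s^\top\beta-\tfrac12\beta^\top\Phi\beta\big). \tag{4.2}$$

Normalization shows that $s\sim\mathcal N(0,\Phi)$ at $\beta=0$. So $\Phi\succeq0$ is the Fisher information matrix of $y$ about $\beta$.

**Theorem 4.1** (Sum rule). *Insert also the shear $e^{it\hat q_j^2/2}$ at each location $j$, with a common $t\in\mathbb R$, and let $\Phi(t)$ be the resulting Fisher information matrix. Then*

$$\int_{\mathbb R}\Phi(t)\,dt\preceq2\pi I,$$

*with equality if $\Phi(0)$ is invertible.*

*Proof. Step 1 (Riccati equation).* Differentiating in $t$ inserts $i\hat q_j^2/2$ at one location at a time, while $\partial_{\beta_j}^2$ inserts $-\hat q_j^2$. These operations are legitimate because all states involved are Schwartz functions. Hence

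$$\partial_tf=-\frac i2\sum_j\partial_{\beta_j}^2f.$$

Divide by $f$, substitute (4.1), and compare the terms quadratic in $\beta$. The result is $\Gamma'=i\Gamma^2$.

Let $\Gamma_0=\Gamma(0)$. The matrix $Y(t)=(I-it\Gamma_0)\Gamma(t)-\Gamma_0$ satisfies $Y'=iY\Gamma$ and $Y(0)=0$, so it vanishes. Therefore, for all but finitely many $t$,

$$\Gamma(t)=(I-it\Gamma_0)^{-1}\Gamma_0. \tag{4.3}$$

*Step 2 (Integration).* Suppose $\Gamma_0+\Gamma_0^\dagger\succ0$. Then $A=\Gamma_0^{-1}$ exists and $A+A^\dagger\succ0$. The right side of (4.3) equals $(A-it)^{-1}$, which also has positive definite Hermitian part.

The spectrum of $A$ lies in the open right half-plane. There, $\int_{-R}^R(a-it)^{-1}dt\to\pi$ locally uniformly in $a$ as $R\to\infty$. By the holomorphic functional calculus, $\int_{-R}^R(A-it)^{-1}dt\to\pi I$. Adding the adjoint gives equality in the theorem.

In general, replace $\Gamma_0$ by $\Gamma_0+\epsilon I$ on the right side of (4.3), apply this computation, and let $\epsilon\downarrow0$. Fatou's lemma gives the inequality. ∎

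For example, shear a squeezed vacuum of momentum variance $\kappa/2$ and measure its momentum. Then $\Phi(t)=2\kappa/(\kappa^2+t^2)$. More squeezing raises the peak and narrows it, and the area stays $2\pi$.

## 5 Lower bound for $k$ rounds

### 5.1 The hard family

For a symmetric $Q\in\mathbb R^{m\times m}$ and $b\in\mathbb R^m$, let $\theta=(Q,b)$ and

$$G_\theta=U_Z\exp\big(i(\tfrac12\hat x^\top Q\hat x+b^\top\hat x)\big),\qquad Z=\operatorname{diag}\big(\tfrac z2I,\tfrac2zI\big).$$

Draw the coordinates of $\theta$ independently from centered triangular densities. The half-widths are $z^2/8$ for $Q_{uu}$, $z^2/(8m)$ for $Q_{uv}$ with $u<v$, and $L$ for $b_u$. We will let $L\to\infty$.

Since $\|Q\|_\infty\le z^2/4$, the symplectic matrix $Z\left(\begin{smallmatrix}I&0\\Q&I\end{smallmatrix}\right)$ of $G_\theta$ has norm at most $z/2+2\|Q\|_\infty/z\le z$.

Fix a protocol. Let $P_l$ be the joint density of $(\theta,h_l)$, with respect to the law of the seed and Lebesgue measure on the other variables. For a coordinate $\vartheta$ of $\theta$, define

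$$T_l(\vartheta)=\int|\partial_\vartheta P_l|=\mathbb E\,|\partial_\vartheta\log P_l|.$$

Initially $T_0(Q_{uu})=16/z^2$, $T_0(Q_{uv})\le4m$ and $T_0(b_u)=2/L$. Let $\Pi_l(\vartheta)$ be the maximum of the conditional density of $\vartheta$, given $h_l$ and the other coordinates.

**Lemma 5.1** (Spread of the posterior). *We have $\mathbb E\,\Pi_l(\vartheta)\le T_l(\vartheta)/2$. Moreover, take any list of $n$ coordinates, with repetitions allowed, and let $\bar T$ be the average of $T_k$ over the list. With probability at least $1/2$, any estimator based on $h_k$ has total squared error at least $n/(32\bar T^2)$ on the list.*

*Proof.* As a function of $\vartheta$, $P_l$ is absolutely continuous with compact support. So $\max_\vartheta P_l\le\frac12\int|\partial_\vartheta P_l|\,d\vartheta$, and integrating over the other variables gives the first claim.

Consequently, $\vartheta$ is estimated to within $1/(4\bar T)$ with probability at most $T_k(\vartheta)/(4\bar T)$. The expected fraction of such entries in the list is at most $1/4$. By Markov's inequality, this fraction is below $1/2$ with probability at least $1/2$. ∎

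### 5.2 The effect of one round

Let $E_u$ be the expected sum, over all queries, of $\langle\hat x_u^2\rangle$ at the input of the query. The expectation includes the prior. The energy constraint gives

$$\sum_uE_u\le N(2\bar n_{\rm in}+m)\le3N\bar n_{\rm in}. \tag{5.1}$$

Set $\chi=1$ for parallel protocols and $\chi=N$ otherwise. Set $c_{uu}=1/2$, and $c_{uv}=1$ for $u\ne v$.

**Lemma 5.2** (Growth in one round). *For all $l\ge1$ and all modes $u,v$:*

*(a)* $\;T_l(b_u)\le T_0(b_u)+\sqrt{\pi N\,T_{l-1}(Q_{uu})}$;

*(b)* $\;T_l(Q_{uv})\le T_0(Q_{uv})+\sqrt3\,(E_u+E_v)$;

*(c)* $\;T_l(Q_{uv})\le T_{l-1}(Q_{uv})+c_{uv}\sqrt{4\pi\chi}\,\big(\sqrt{T_{l-1}(Q_{uu})E_v}+\sqrt{T_{l-1}(Q_{vv})E_u}\big)$.

*Proof. Step 1 (Amplitudes).* Modify round $l$ so that it measures all modes, and call its outcome $y$. This cannot decrease $T_l$, because the original density is a marginal of the new one. Write $h=h_{l-1}$.

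The history $h$ determines the settings of rounds $1,\dots,l$. Deferring the measurements turns these settings into one fixed circuit. Given $\theta$ and the seed, the density of all outcomes is $|f|^2$, where $f$ is the output wavefunction of that circuit, evaluated at those outcomes.

Insert $e^{i\beta_{ju}\hat x_u}$ before the $j$-th query, and define $s,\xi,\Gamma,\Phi$ by (4.1). Entries for queries that are not made are zero. Write $s_u=(s_{ju})_j$ and $\xi_u=(\xi_{ju})_j$, and let $\Phi_u$ be the corresponding block of $\Phi$. All expectations are at $\beta=0$.

The matrix $\Phi_u$ depends only on $(h,\theta)$. Let $\mathbb E_u$ denote expectation conditional on $h$ and on all coordinates except $Q_{uu}$. Theorem 4.1 with $t=Q_{uu}$, followed by Lemma 5.1, gives

$$\mathbb E_u\Phi_u\preceq2\pi\,\Pi_{l-1}(Q_{uu})\,I,\qquad \mathbb E\,\Phi_u\preceq\pi\,T_{l-1}(Q_{uu})\,I. \tag{5.2}$$

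*Step 2 (Displacements).* Fix $\mathbf c\in\mathbb R^N$, and put $Y=\mathbf c^\top s_u$ and $F=\mathbf c^\top\Phi_u\mathbf c$. The adaptive protocol with inserted displacements still defines a probability distribution. So (4.2) gives $\mathbb E[\cosh(\epsilon Y)e^{-\epsilon^2F/2}]=1$ for every $\epsilon>0$.

Using $\cosh x\ge1+x^2/2$ and $1-e^{-x}\le x$, we obtain $\mathbb E[Y^2e^{-\epsilon^2F/2}]\le\mathbb EF$. Letting $\epsilon\downarrow0$ yields

$$\mathbb E\,s_us_u^\top\preceq\pi\,T_{l-1}(Q_{uu})\,I. \tag{5.3}$$

Since $\partial_{b_u}\log|f|^2=\sum_js_{ju}$, this proves (a).

*Step 3 (Energy).* For a polynomial $O$ in the positions, let $f_j[O]$ be the amplitude with $O$ inserted before query $j$. Condition on $\theta$ and on the history at the start of the round containing that query. All later operations preserve the norm, including the adaptive ones. Hence the conditional mean of $|f_j[O]/f|^2$ is $\langle O^\dagger O\rangle$ in the input state of query $j$, which is a Gaussian state.

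We have $\frac12s_{jv}+i\xi_{jv}=f_j[i\hat x_v]/f$, so

$$\mathbb E|\xi_v|^2\le E_v. \tag{5.4}$$

We also have $\partial_{Q_{uv}}f=c_{uv}\sum_jf_j[i\hat x_u\hat x_v]$. Gaussian states satisfy $\langle\hat x_u^2\hat x_v^2\rangle\le3\langle\hat x_u^2\rangle\langle\hat x_v^2\rangle$. Therefore $\mathbb E\big|\partial_{Q_{uv}}\log|f|^2\big|\le\sqrt3(E_u+E_v)$, which proves (b).

*Step 4 (The increment).* Equivalently, $\partial_{Q_{uv}}f=-ic_{uv}\sum_j\partial_{\beta_{ju}}\partial_{\beta_{jv}}f$. With $A_{uv}=s_u^\top\xi_v$, equation (4.1) gives

$$\partial_{Q_{uv}}\log|f|^2=c_{uv}\Big(A_{uv}+A_{vu}-2\operatorname{Im}\sum_j\Gamma_{ju,jv}\Big).$$

The score $\partial_{Q_{uv}}\log p(y\mid h,\theta)$ thus differs from $c_{uv}(A_{uv}+A_{vu})$ by a function of $(h,\theta)$. It has conditional mean zero, being the score of a smooth Gaussian family. Writing $\bar A_{uv}=A_{uv}-\mathbb E[A_{uv}\mid h,\theta]$, we conclude that

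$$T_l(Q_{uv})\le T_{l-1}(Q_{uv})+c_{uv}\big(\mathbb E|\bar A_{uv}|+\mathbb E|\bar A_{vu}|\big).$$

By (5.3), (5.4) and Cauchy–Schwarz,

$$\mathbb E|\bar A_{uv}|\le2\,\mathbb E|A_{uv}|\le\sqrt{4\pi N\,T_{l-1}(Q_{uu})E_v}.$$

This is (c) with $\chi=N$.

*Step 5 (Parallel protocols).* Here $f$ has one factor for each round. The terms of $A_{uv}$ from earlier rounds depend only on $(h,\theta)$ and cancel in $\bar A_{uv}$. We may therefore restrict all vectors and matrices to the queries of round $l$.

Let $M_v=(\langle\hat x_{jv}\hat x_{j'v}\rangle)_{j,j'}$ be the second moments of the joint input of these queries. This matrix depends only on $h$. Inserting linear combinations of the $\hat x_{jv}$, as in Step 3, shows that $\mathbb E[\xi_v\xi_v^\top\mid h,\theta]\preceq M_v$.

Given $(h,\theta)$, write $s_u=J\zeta$ and $\xi_v=\mu+J'\zeta$, with $\zeta$ standard Gaussian and $JJ^\top=\Phi_u$. The Gaussian Poincaré inequality gives

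$$\mathbb E[\bar A_{uv}^2\mid h,\theta]\le\mathbb E\big[\,|J^\top\xi_v+J'^\top s_u|^2\mid h,\theta\big]\le4\operatorname{Tr}[\Phi_uM_v].$$

By (5.2), $\mathbb E_u\bar A_{uv}^2\le8\pi\,\Pi_{l-1}(Q_{uu})\operatorname{Tr}M_v$. Take square roots and expectations. Cauchy–Schwarz and Lemma 5.1 give $\mathbb E|\bar A_{uv}|\le\sqrt{4\pi T_{l-1}(Q_{uu})E_v}$, which is (c) with $\chi=1$. ∎

### 5.3 Query complexity

**Theorem 5.1** (Lower bound for $k$ rounds). *Assume (1.1). Every $k$-round Gaussian protocol that solves Problem 1 with $\delta=1/3$ satisfies*

$$N\Big(\frac{\chi N\bar n_{\rm in}}m\Big)^{1-\alpha}\ge c\,z^{2\alpha}\Big(m\lambda+\frac{m^2\lambda^2}{\chi\bar n_{\rm in}}\Big),$$

*where $\chi=1$ if the protocol is parallel and $\chi=N$ otherwise. In particular, parallel protocols need $N=\Omega(N_k)$. For $k=1$, the bound $N\ge cz^2m\lambda$ holds without any energy constraint.*

*Proof. Step 1 (Solving the recursion).* Put

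$$\mathcal E=\frac{12\pi\chi N\bar n_{\rm in}}m,\qquad \tau_l=\frac1m\sum_uT_l(Q_{uu}),\qquad \sigma_l=\frac1{m^2}\sum_{u,v}T_l(Q_{uv}).$$

Since $\tau_0=16/z^2\le4$ and $\bar n_{\rm in}\ge m$, Lemma 5.2(b) and (5.1) give $\tau_l\le\mathcal E$ and $\sigma_l\le\sigma_0+\mathcal E$. Lemma 5.2(c) and Cauchy–Schwarz give

$$\tau_l\le\tau_{l-1}+\sqrt{\mathcal E\tau_{l-1}}\le2\sqrt{\mathcal E\tau_{l-1}},\qquad \sigma_l\le\sigma_{l-1}+2\sqrt{\mathcal E\tau_{l-1}}.$$

By induction, $\tau_l\le4\mathcal E(\tau_0/\mathcal E)^{2^{-l}}$.

Let $g=(\tau_0/\mathcal E)^{2^{-k}}$. If $g\le1/2$, then $\sigma_k-\sigma_0\le4\mathcal E(g+g^2+g^4+\cdots)\le8\mathcal Eg$. If $g>1/2$, then $\sigma_k-\sigma_0\le\mathcal E\le2\mathcal Eg$. In both cases,

$$\tau_{k-1}\le4\mathcal Eg^2,\qquad\sigma_k\le4m+8\mathcal Eg. \tag{5.5}$$

*Step 2 (From learning to estimation).* Given the output $\tilde G$, choose $\hat\theta$ in the support of the prior with $\operatorname{dist}(G_{\hat\theta},\tilde G)\le\varepsilon$, if one exists. By Lemma 2.1, with probability at least $2/3$,

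$$|\hat b-b|^2\le\frac8\lambda,\qquad\sum_{u,v}(\hat Q_{uv}-Q_{uv})^2\le\frac{16\pi^2m}{\lambda^2}.$$

This event intersects every event of probability at least $1/2$. Applying Lemma 5.1 to the entries of $b$, and then to those of $Q$, gives

$$\frac1m\sum_uT_k(b_u)\ge\frac{\sqrt{m\lambda}}{16},\qquad\sigma_k\ge\frac{\sqrt m\,\lambda}{72}. \tag{5.6}$$

*Step 3 (Combining the bounds).* By Lemma 5.2(a), the first average in (5.6) is at most $2/L+\sqrt{\pi N\tau_{k-1}}$. For $k=1$, letting $L\to\infty$ gives $N\ge cz^2m\lambda$ with no use of the energy.

In general, (5.5) and $L\to\infty$ give $N\mathcal Eg^2\ge cm\lambda$. By (1.1), $\lambda\ge576m$, so $4m\le\sqrt m\lambda/144$. The bounds on $\sigma_k$ then give $\mathcal E^2g^2\ge cm\lambda^2$, that is, $N\mathcal Eg^2\ge cm^2\lambda^2/(\chi\bar n_{\rm in})$.

Add the two lower bounds on $N\mathcal Eg^2$, and use

$$\mathcal Eg^2=\mathcal E^{1-\alpha}\tau_0^\alpha\le12\pi\,(\chi N\bar n_{\rm in}/m)^{1-\alpha}z^{-2\alpha}. \qquad ∎$$

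## 6 Lower bound of $2m+2$ queries

Let $\operatorname{vol}$ be Haar measure on $\mathrm{Sp}_{2m}(\mathbb R)$, and let $\mathcal B_R=\{S:\|S\|_\infty\le R\}$. For $R>1$ this set is compact with nonempty interior, so $V_m=\operatorname{vol}(\mathcal B_4)/\operatorname{vol}(\mathcal B_2)$ is finite.

**Theorem 6.1** (Optimality of $2m+2$ queries without memory). *Assume (1.1) and $\lambda>9\pi(2m+1)V_m$. Every memoryless Gaussian protocol that solves Problem 1 with $\delta=1/3$ has $N\ge2m+2$. This holds for every $k$, even if the energy constraint is removed.*

*Proof.* Suppose $N\le2m+1$. Rounds after the one containing query $2m+1$ do not involve $G$. They can be simulated from the seed, so we delete them. The list $\mathsf s$ of all settings is then determined by the seed and by outcomes obtained with at most $2m$ queries.

Draw $S$ uniformly from $\mathcal B_2$, and independently $\mathbf r\sim\mathcal N(0,L^2I)$.

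*Step 1 (Success requires Fisher information).* Write $G=U_SD_{\mathbf u}$ with $\mathbf u=S^{-1}\mathbf r$. By (4.2), the log-likelihood is quadratic in $\mathbf u$, with Hessian $-F(\mathsf s,S)\preceq0$. Let $\phi(\mathsf s,S)$ be the smallest eigenvalue of $F(\mathsf s,S)$.

Given $S$ and the history, $\mathbf u$ is Gaussian with precision matrix $F+S^\top S/L^2$. Its variance in some direction is therefore at least $1/(\phi+4/L^2)$. By Lemma 2.1, the values of $\mathbf u$ for which the output is correct form a set of diameter at most $\sqrt{8/\lambda}$. Hence

$$\frac23\le\mathbb E\min\Big\{1,\sqrt{2(\phi+4/L^2)/\lambda}\Big\}. \tag{6.1}$$

*Step 2 (Sum rule).* For a unit vector $\mathbf v$, let $\hat q=\mathbf v^\top\hat{\mathbf R}$. The gate $e^{it\hat q^2/2}$ has symplectic matrix $K_{\mathbf v}(t)=I+t\,\Omega^\top\mathbf v\mathbf v^\top$, and $e^{i\beta\hat q}$ displaces by $\beta\,\Omega^\top\mathbf v$. Insert both before every query. Theorem 4.1, evaluated on the all-ones vector, gives

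$$\int_{\mathbb R}\phi\big(\mathsf s,SK_{\mathbf v}(t)\big)\,dt\le2\pi N\qquad\text{for all }\mathsf s,S,\mathbf v. \tag{6.2}$$

*Step 3 (Reduction to matrix-vector products).* By Fact 2.1, we can generate $\mathsf s$ from randomness $\omega$ independent of $G$, together with $2m$ answers $Y_j=SX_j+\mathbf r$. Each $X_j$ is a function of $\omega$ and the earlier answers. We add dummy evaluations if fewer are made.

Compare the law of $(\omega,S,Y_1)$ with the law in which $Y_1\sim\mathcal N(0,L^2I)$ is independent of $(\omega,S)$. By dominated convergence, their total variation distance tends to zero as $L\to\infty$. We switch to the second law, which changes the right side of (6.1) by $o(1)$, and we condition on $(\omega,Y_1)$.

Now $S$ is uniform on $\mathcal B_2$, and $Y_j=Y_1+S(X_j-X_1)$. So $\mathsf s=\mathsf s(S)$ is computed deterministically from $2m-1$ adaptively chosen products $S\mathbf a_1,\dots,S\mathbf a_{2m-1}$.

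*Step 4 (A shear that the products do not detect).* Choose a unit vector $\mathbf v(S)$ orthogonal to all the $\mathbf a_i$, as a measurable function of them. Define $\Psi_t(S)=SK_{\mathbf v(S)}(t)$ on the whole group. The shear fixes each $\mathbf a_i$, so $\mathsf s(\Psi_t(S))=\mathsf s(S)$.

We claim that $\Psi_t$ preserves Haar measure. Let $H_i$ be the subgroup fixing $\mathbf a_1,\dots,\mathbf a_i$. The matrices that give the same first $i$ products as $S$ form the coset $SH_i$, and $\mathbf a_{i+1}$ is constant on this coset.

Each $H_i$ is a real algebraic group, so it has finitely many components. Its Lie algebra is spanned by the nilpotent matrices $\Omega^\top\mathbf v\mathbf v^\top$ with $\mathbf v\perp\mathbf a_1,\dots,\mathbf a_i$. Its adjoint action is therefore traceless, and $H_i$ is unimodular.

On a coset $SH_{2m-1}$, the map $\Psi_t$ is a right translation by an element of $H_{2m-1}$, so it preserves the Haar measure of that coset. By Weil's formula for unimodular groups [18, Section 2.6], the Haar measure on $SH_i$ is an integral of the Haar measures on the $H_{i+1}$-cosets it contains. The claim follows by downward induction on $i$.

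*Step 5 (Averaging).* If $0\le t\le1$ and $\Psi_t(S)\in\mathcal B_2$, then $S\in\mathcal B_4$. By Step 4 and (6.2),

$$\int_{\mathcal B_2}\phi(\mathsf s(S),S)\,dS\le\int_{\mathcal B_4}\int_0^1\phi\big(\mathsf s(S),\Psi_t(S)\big)\,dt\,dS\le2\pi N\operatorname{vol}(\mathcal B_4).$$

Thus $\mathbb E\phi\le2\pi NV_m$. Apply Jensen's inequality in (6.1) and let $L\to\infty$. This gives $\lambda\le9\pi NV_m$, a contradiction. ∎

## 7 End-to-end learning in $k$ rounds

### 7.1 The algorithm

For $0<\kappa\le1$, a *$\kappa$-pair* consists of $m$ two-mode squeezed vacua with the following Wigner function. Let $X$ be the coordinates of the signal modes, and let $X^*$ be those of the idler modes with the momenta negated. Then

$$X-X^*\sim\mathcal N(0,\kappa I),\qquad X+X^*\sim\mathcal N(0,\kappa^{-1}I),$$

independently. The signal contains at most $m/(4\kappa)$ photons, and $\operatorname{Cov}X^*\preceq I/(2\kappa)$. A *Bell measurement*, made of beam splitters and homodyne detectors, reads $X-X^*$.

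Each round makes $n\ge2m+1$ queries, on registers numbered $0,\dots,n-1$. We mix these registers by the orthogonal cosine transform $O$, given by $O_{j0}=1/\sqrt n$ and $O_{ji}=\sqrt{2/n}\cos(\pi i(j+\frac12)/n)$ for $i\ge1$. Set

$$m_\delta=m+\log\frac{2k}\delta,\qquad\eta^2=\frac{n\bar n_{\rm in}}{4m},\qquad\gamma=\frac{10^4\,m\,m_\delta}{n\bar n_{\rm in}},\qquad w_0=z^2,\qquad w_l=\sqrt{\gamma w_{l-1}}.$$

**Algorithm 1** (Learning in $k$ rounds). Start with $\tilde S_0=I$. For $l=1,\dots,k$:

1. Put the signals of independent $\kappa$-pairs, with $\kappa=\min\{1,w_{l-1}\}$, in registers $0,\dots,2m$. Displace register $i$ by $\eta e_i$ for $1\le i\le2m$. Leave the other registers in the vacuum.
2. Mix the registers by $O$, query $G$ on each, and mix them by $O^\top$.
3. For $0\le i\le2m$, apply $U_{\tilde S_{l-1}^{-1}}$ to register $i$ and make a Bell measurement with its idler. Let $Y_i$ be $\tilde S_{l-1}$ times the outcome.
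4. Set $\tilde S_l=\operatorname{Reg}([Y_1,\dots,Y_{2m}]/\eta)$, or $\tilde S_l=I$ if this is undefined.

Return $\tilde S=\tilde S_k$ and $\tilde{\mathbf r}=Y_0/\sqrt n$, with $Y_0$ from the last round.

### 7.2 Query complexity

**Theorem 7.1** (Learning via Algorithm 1). *Assume (1.1), and let $k=1$ or $\lambda\ge z^2$. If*

$$n\ge\max\Big\{2m+1,\ C\,\frac{m_\delta}m\,m^{\frac{1-\alpha}{2-\alpha}}N_k\Big\},$$

*then Algorithm 1 is a parallel protocol that solves Problem 1 with $N=kn$ queries. Every query input has mean photon number at most $\bar n_{\rm in}$.*

*Proof. Step 1 (Parameters).* We have $w_l=\gamma(z^2/\gamma)^{2^{-l}}$, so $w_{k-1}=z^{2\alpha}\gamma^{1-\alpha}$. For $C$ large enough,

$$w_{k-1}\Big(\gamma\lambda^2+\frac{m_\delta\lambda}n\Big)\le10^8\,m^{1-\alpha}\Big(\frac{m_\delta N_k}{mn}\Big)^{2-\alpha}\le10^{-4}. \tag{7.1}$$

In particular $w_k\le1/(100\lambda)$. It follows that $\gamma<1$, that $w_l$ decreases with $l$, and that $\gamma\le w_k$. Moreover $w_1\le1/10$. This is immediate for $k=1$, and otherwise it follows from $w_1=z\sqrt\gamma$ and $\lambda\ge z^2$.

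*Step 2 (Energy).* Since $\kappa\ge\gamma\ge3m^2/(n\bar n_{\rm in})$, the registers initially contain at most

$$m\eta^2+\frac{(2m+1)m}{4\kappa}\le\frac{n\bar n_{\rm in}}2$$

photons in total. They are independent and have mutually orthogonal means. So query $j$ receives a fraction $O_{ji}^2\le2/n$ of the photons of register $i$, and at most $\bar n_{\rm in}$ photons altogether.

*Step 3 (Outcomes).* Line 2 applies $S$ to every register and displaces register $0$ by $\sqrt n\,\mathbf r$. Put $B_l=S^{-1}\tilde S_l$. Then

$$Y_0=\sqrt n\,\mathbf r+S\zeta_0,\qquad Y_i=S(\eta e_i+\zeta_i)\quad(1\le i\le 2m),\qquad\zeta_i=X_i-B_{l-1}X_i^*.$$

Given the earlier rounds, the $\zeta_i$ are independent centered Gaussians with a common covariance $\Sigma$.

For $l=1$ the pairs are vacua, so $\Sigma=(I+B_0B_0^\top)/2\preceq w_0I$. For $l\ge2$, assume inductively that $\|B_{l-1}-I\|_\infty\le w_{l-1}=\kappa$. Writing $\zeta_i=(X_i-X_i^*)+(I-B_{l-1})X_i^*$ gives

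$$\Sigma\preceq(2\kappa+w_{l-1}^2/\kappa)I=3w_{l-1}I.$$

*Step 4 (Induction).* We have $[Y_1,\dots,Y_{2m}]/\eta=S(I+W)$, where $W$ has columns $\zeta_i/\eta$. By Fact 2.3, except with probability $\delta/(2k)$,

$$\|W\|_\infty\le\sqrt{30\,w_{l-1}m_\delta}\,/\eta\le w_l/9.$$

By (2.1), $B_l=\operatorname{Reg}(I+W)$. Fact 2.2 then gives $\|B_l-I\|_\infty\le w_l$.

*Step 5 (Final error).* Up to a phase, $G^\dagger\tilde G=D_{\mathbf u}U_{B_k}$ with $\mathbf u=\zeta_0/\sqrt n$. By Fact 2.3 and (7.1), except with probability $\delta/(2k)$,

$$|\mathbf u|^2\le30\,w_{k-1}m_\delta/n\le1/(16\lambda).$$

Lemma 2.2 gives $\operatorname{dist}(\tilde G,G)\le\varepsilon/2+\varepsilon/2$. The total failure probability is at most $\delta$. ∎

For $k=1$ the probes are coherent states and the idlers are vacua. The measurement is then equivalent to heterodyne detection of each output. Combining Theorems 5.1 and 7.1 gives the following.

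**Corollary 7.1** (Optimal scalings). *Assume (1.1), and let $\delta=1/3$.*

*(a) Parallel one-round Gaussian protocols have query complexity*

$$\Theta\big(z^2(m\lambda+m^2\lambda^2/\bar n_{\rm in})\big),$$

*attained by coherent probes and heterodyne detection. If $\bar n_{\rm in}\ge m\lambda$, this is optimal among all one-round Gaussian protocols.*

*(b) Fix $m,z,\bar n$, $k\ge2$ and $N\ge k(2m+1)$. As $\varepsilon\to0$, the least probe energy of a $k$-round Gaussian protocol is $\Theta(\varepsilon^{-2/(1-2^{1-k})})$. The lower bound holds for every fixed $N$.*

*(c) Fix $m,z,\bar n,\bar n_{\rm in}$. For each fixed $k$, parallel Gaussian protocols have query complexity $\Theta(\varepsilon^{-2/(1-2^{-k})})$ as $\varepsilon\to0$. To reach $O(\varepsilon^{-2})$ queries they need $k\ge\log_2\log(1/\varepsilon)-O(1)$. With $k=\lceil\log_2\log(1/\varepsilon)\rceil$ rounds, $O(\varepsilon^{-2}k\log k)$ queries suffice.*

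*Proof.* Part (a) is the case $\alpha=1$.

For (b), Theorem 5.1 gives $\bar n_{\rm in}^{1-\alpha}=\Omega(\lambda)$. Theorem 7.1 applies with $n=2m+1$ once $\bar n_{\rm in}^{1-\alpha}/\lambda$ and $\bar n_{\rm in}^{2-\alpha}/\lambda^2$ exceed suitable constants. The first condition implies the second for small $\varepsilon$.

For (c), $N_k=\Theta(\varepsilon^{-4/(2-\alpha)})$ uniformly in $k$. Its ratio to $\varepsilon^{-2}$ is bounded exactly when $\alpha\log(1/\varepsilon)=O(1)$. ∎

**Remark 7.1** (The algorithm of [1]). Fix $m,z,\bar n$. In [1, Theorem 6.1], take $\nu=\Theta(\varepsilon^{-2})$, $\varepsilon_S=\Theta(\varepsilon^2)$ and $\eta^2=\Theta(\varepsilon^{-4})$, with suitable constants. That algorithm then uses two rounds, $2m+2$ queries and probe energy $O(\varepsilon^{-4})$.

By Theorem 6.1, its query count is optimal among memoryless Gaussian protocols for small $\varepsilon$. By Theorem 5.1, no Gaussian protocol with a bounded number of queries can use one round, or two rounds and energy $o(\varepsilon^{-4})$.
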